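# The Price of an Evidence Bound: Sparse Hamiltonian Flows for Smooth, Strongly Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Hamiltonian flow runs Hamiltonian dynamics on a small subset of the data and refreshes the momentum deterministically, so that it has an exact density and an evidence lower bound (ELBO). We ask what it costs for such a flow to reach a prescribed accuracy. We consider models on $\mathbb R^d$ with a known mode whose $N$ per-datum potentials have Hessians between $I$ and $\kappa I$.

First, we construct a flow, with a Metropolis correction and one extra scalar variable, that needs no training and has KL divergence at most $\varepsilon$ with probability $9/10$. It uses $O(\kappa d/\varepsilon)$ uniformly sampled data points. A draw or a joint density evaluation costs $\tilde O(\kappa^2d^{3/2}/\varepsilon)$ single-datum evaluations, for every $N$.

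Second, we prove a worst-case lower bound that holds after unlimited training. It applies to any ELBO obtained from a nonnegative estimator whose mean never exceeds the evidence. Suppose that $3\le\kappa\le d$, and that $1/\varepsilon$ and the number of parameter bits are polynomial in $d$. Then any coreset-based flow needs $\tilde\Omega(\kappa d/\varepsilon)$ data points, and any such ELBO based on full-data evaluations needs $\tilde\Omega(d/\varepsilon)$ of them. In this regime, and up to logarithms, our coreset size is optimal and our evaluation cost is within a factor $\kappa\sqrt d$ of optimal.

## 1 Introduction

Markov chain Monte Carlo (MCMC) and variational inference (VI) offer different guarantees. For smooth, strongly log-concave posteriors, MCMC reaches error $\varepsilon$ in a number of steps that is polylogarithmic in $1/\varepsilon$ [15]. However, each step touches all the data, and the density of the output is unknown. A variational flow has a known density, and hence an ELBO that can be used to compare approximations and models. But the accuracy of a flow with a given budget is usually known only after training it.

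Chen, Xu and Campbell [1] proposed sparse Hamiltonian flows as a way to combine these strengths. Their flow runs Hamiltonian dynamics on a Bayesian coreset [2], and keeps its density tractable by replacing momentum resampling with deterministic *quasi-refreshment*. They show that an exact coreset exists in a Gaussian location model, and that an ideal quasi-refreshment reduces the KL divergence. They leave open how to design general-purpose quasi-refreshments, and they note that the method relies on the data being compressible. Later work bounds the error of coreset *posteriors* [3, 4], whose normalized densities are not available. This leaves the question behind the method unanswered: how much data and computation does it take to reach accuracy $\varepsilon$ while keeping a density?

We address this question for smooth, strongly log-concave models in three steps.

1. The shift-and-scale quasi-refreshment of [1], with a Gaussian reference, leaves a positive ELBO gap at unlimited depth unless the Laplace approximation to the evidence is exact (Proposition 3.2).
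2. A wrap-around shift of the momentum, drawn once and then frozen, removes this obstruction. Combined with a Metropolis correction and annealing through subsamples of doubling size, it gives an explicit flow whose cost is nearly linear in $1/\varepsilon$ and independent of $N$, once the mode is known (Theorem 3.4).
3. In high dimension, no trained method with polynomially many parameter bits improves on this dependence on $\varepsilon$ by more than logarithms. For $3\le\kappa\le d$, the same is true of the coreset size (Theorem 4.1).

Thus, in the worst case, an evidence bound has a cost of order $1/\varepsilon$, whereas sampling has a cost polylogarithmic in $1/\varepsilon$. Proofs appear in the appendix.

The closest work on the constructive side concerns MixFlows [5, 6]. Our layers are the invertible Metropolis maps of [6, 7, 8] with the inverse-CDF refreshment of [5, 6], and we do not claim them as new. MixFlows use maps that preserve the target, so they must average over many maps in order to converge. Their guarantees are asymptotic or involve unevaluated mixing and variance terms. We instead change the preserved distribution from layer to layer, as in annealed importance sampling [9, 10], and obtain a single bijection with an explicit cost. Uncorrected Hamiltonian annealing [11, 12] works with the joint law of all resampled momenta. Lee et al. [26] approximate log-concave targets by well-conditioned coupling flows, without a polynomial bound on their size.

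On the lower bound side, Ge, Lee and Lu [13] show that estimating the evidence to relative error $\varepsilon$ needs $d^{1-o(1)}/\varepsilon^{2-o(1)}$ queries; see [14] for further upper bounds. That result does not apply to a trained method, whose parameters can simply store the evidence. We show that an ELBO remains expensive even then.

## 2 Background

### 2.1 Model and coresets

Let $\kappa\ge1$, let $G(\theta)=\|\theta\|^2/2$, and define the convex set of potentials
$$
\mathcal V=\{V\in C^2(\mathbb R^d):\ V(0)=0,\ \nabla V(0)=0,\ I\preceq\nabla^2V\preceq\kappa I\}.
$$
Write $\pi_V=e^{-V}/Z_V$ and $\mu(f)=\int f\,d\mu$. A *dataset* is a tuple $(u_1,\dots,u_N)\in\mathcal V^N$. Its potential, posterior and evidence are
$$
U=\frac1N\sum_{i=1}^Nu_i,\qquad \pi=\pi_U,\qquad Z=Z_U.
$$
A *single-datum evaluation* returns $u_i(\theta)$ and $\nabla u_i(\theta)$. A *full-data evaluation* returns $U(\theta)$ and $\nabla U(\theta)$.

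This form can be reached using standard control variates [17], even when individual likelihood terms are not strongly concave. Given log-likelihoods $f_i$ and a prior $\pi_0$, put $\ell_i=-Nf_i-\log\pi_0$ and move the posterior mode to the origin. Suppose that $0\preceq H_i\preceq\nabla^2\ell_i\preceq(\kappa-1)I$ for known matrices $H_i$, in coordinates where their average is $I$. Then
$$
u_i(\theta)=\ell_i(\theta)-\ell_i(0)-\theta^T\nabla\ell_i(0)+\tfrac12\theta^T(I-H_i)\theta
$$
lies in $\mathcal V$, and the posterior is unchanged. Finding the mode and these coordinates is a one-time computation on the full data, which our cost bounds do not include.

### 2.2 Corrected Hamiltonian dynamics

For a step size $\eta>0$, the leapfrog map $T_V(\theta,\rho)=(\theta',\rho')$ is
$$
\hat\rho=\rho-\tfrac\eta2\nabla V(\theta),\qquad \theta'=\theta+\eta\hat\rho,\qquad \rho'=\hat\rho-\tfrac\eta2\nabla V(\theta').
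$$
It preserves volume, and $(\theta,\rho)\mapsto(\theta',-\rho')$ is an involution. Let
$$
r(\theta,\rho)=\exp\{V(\theta)+G(\rho)-V(\theta')-G(\rho')\}.
$$
Drawing $\rho\sim\mathcal N(0,I)$ and moving to $\theta'$ with probability $\min\{1,r\}$ is one step of the Metropolis-adjusted Langevin algorithm (MALA). *Lazy* MALA skips each step with probability $1/2$. We use the following published result.

**Theorem 2.1** (Wu, Schmidler and Chen [15, Theorem 1]). *There are universal constants $c_0,c_1,c_2>0$ with the following property. Let $V\in\mathcal V$, $\omega\ge1$, $\delta\in(0,1)$ and $b=\log\max\{\kappa,d,\omega/\delta,c_2\}$. Run lazy MALA with $\eta^2/2=c_0/(\kappa\sqrt d\,b^2)$ from a distribution $\nu\le\omega\pi_V$. After $\lceil c_1\kappa\sqrt d\,b^3\rceil$ steps, its law is within $\delta$ of $\pi_V$ in total variation.*

### 2.3 VI via flows

Let $\varphi$ be the $\mathcal N(0,I)$ density. A Hamiltonian flow pushes a reference distribution through a bijection to obtain a density $q$ that approximates $\bar\pi=\pi(\theta)\varphi(\rho)$. Its ELBO is
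$$
\mathbb E_q\log\frac{e^{-U(\theta)}\varphi(\rho)}{q}=\log Z-\mathrm{KL}(q\,\|\,\bar\pi).\tag{1}
$$
The gap $\mathrm{KL}(q\|\bar\pi)$ also bounds the KL divergence of the $\theta$-marginal from $\pi$. We keep the same notation when the state includes a further variable that is uniform on $[0,1)$ under $\bar\pi$.

## 3 Annealed sparse Hamiltonian flows

We first show that uniform subsamples provide a short path to the posterior. We then explain why shift-and-scale refreshment is insufficient, introduce its replacement, and assemble the flow.

### 3.1 Paths via subsampling

We measure the distance between potentials by the symmetrized KL divergence
$$
J(V,W)=\mathrm{KL}(\pi_V\|\pi_W)+\mathrm{KL}(\pi_W\|\pi_V)=\pi_V(W-V)-\pi_W(W-V).
$$

**Proposition 3.1.** *Let $V$ and $V'$ be averages of $M\ge4\kappa$ and $M'\ge4\kappa$ of the $u_i$, with all indices drawn independently and uniformly. Then*
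$$
\mathbb E J(V,U)\le\frac{8\kappa d}{M},\qquad \mathbb E J(V,V')\le 8\kappa d\Big(\frac1M+\frac1{M'}\Big).
$$

Annealing between two potentials takes about $J/\varepsilon$ stages. Passing from $M$ to $2M$ points therefore takes about $\kappa d/(M\varepsilon)$ stages, each with cost proportional to $M$. Every doubling costs the same amount, and only logarithmically many doublings are needed. This combines data tempering [18] with the cost balancing of multilevel Monte Carlo [19]. Annealing directly to the largest subsample would give a cost of order $1/\varepsilon^2$.

### 3.2 Shift-and-scale flows

The flows implemented in [1] alternate leapfrog steps with affine maps of the momentum, so their Jacobian determinant is constant. Draxler et al. [16] showed that flows with this property are not universal. Here the obstruction has a simple form.

**Proposition 3.2.** *Let $U\in\mathcal V$, and suppose that $Z$ differs from its Laplace approximation $\int\exp\{-\frac12\theta^T\nabla^2U(0)\theta\}\,d\theta$. Then $\inf_q\mathrm{KL}(q\|\bar\pi)>0$, where $q$ ranges over all pushforwards of nondegenerate Gaussians on $\mathbb R^{2d}$ by diffeomorphisms with constant Jacobian determinant.*

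For example, this applies to every $U\ne G$ in $\mathcal V$ with $\nabla^2U(0)=I$. It holds for every depth, step size and coreset, including the full dataset.

### 3.3 Frozen quasi-refreshment

We work with states $z=(\theta,\rho,v)\in\mathbb R^{2d}\times[0,1)$, and write $\bar\pi_V(z)=\pi_V(\theta)\varphi(\rho)$. Let $\Phi$ be the standard normal CDF. For $\xi\in[0,1)^{d+1}$, the quasi-refreshment $R_\xi$ leaves $\theta$ fixed and sets
$$
\rho_j\leftarrow\Phi^{-1}\big((\Phi(\rho_j)+\xi_j)\bmod1\big),\qquad v\leftarrow(v+\xi_{d+1})\bmod1 .
$$
Up to null sets, which we ignore throughout, $R_\xi$ is a bijection that preserves every $\bar\pi_V$. The corrected leapfrog map [6, 7, 8] is
$$
\Psi_V(\theta,\rho,v)=\begin{cases}(\theta',-\rho',\,v/r(\theta,\rho))&\text{if }v<r(\theta,\rho),\\ (\theta,\rho,v)&\text{otherwise.}\end{cases}
$$
A *layer with potential $V$* is built by tossing a fair coin and drawing $\xi$ uniformly. The layer is the identity on tails and $\Psi_V\circ R_\xi$ on heads. These choices are made once, and the layer is a fixed deterministic map afterwards.

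**Proposition 3.3.** *Let $q$ be the pushforward of $\bar\pi_G$ through independently built layers with potentials $V_1,\dots,V_L\in\mathcal V$. Along any trajectory $z_0,\dots,z_L$,*
$$
q(z_L)=\bar\pi_G(z_0)\prod_{l=1}^L\frac{e^{-V_l(\theta_l)}\varphi(\rho_l)}{e^{-V_l(\theta_{l-1})}\varphi(\rho_{l-1})}.\tag{2}
$$
*Set $V_0=G$ and $V_{L+1}=U$. Let $\mu_0=\pi_G$, and let $\mu_l$ be obtained from $\mu_{l-1}$ by one lazy MALA step with potential $V_l$. Averaging over the frozen choices,*
$$
\mathbb E\,\mathrm{KL}(q\|\bar\pi)=\sum_{l=0}^L\mu_l\Big(\log\frac{\pi_{V_l}}{\pi_{V_{l+1}}}\Big).\tag{3}
$$

The right side of (3) is the gap of annealed importance sampling [9], and the left side is the average error of an *individual* deterministic flow. They agree because, by (2), the log-density is a fixed function of the trajectory. The KL divergence is therefore linear in the law of the trajectory, and freezing the noise costs nothing on average.

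### 3.4 Algorithm

Fix $\varepsilon\in(0,1]$, and set
$$
a=\varepsilon/820,\qquad p=\lceil\log_2(4\kappa d)\rceil,\qquad \delta=(2\kappa d/\varepsilon)^{-C_0},
$$
where $C_0$ is a sufficiently large universal constant. Let $\eta$ and $\tau$ be the step size and number of steps in Theorem 2.1 for this $\delta$ and $\omega=6/\delta$.

**Algorithm 1** (`BuildFlow`).

1. **Subsample.** Let $M_j=2^j\lceil4\kappa\rceil$, and let $j_*$ be the first index with $M_{j_*}\ge8\kappa d/a$. For $j=0,\dots,j_*$, let $\hat U_j$ be the average of $M_j$ fresh uniform draws from the $u_i$.
2. **Form a ladder.** Put $W_i=G+2^{-i}(\hat U_0-G)$ and
$$
(A_0,\dots,A_\ell)=(G,\ W_p,\dots,W_1,\ \hat U_0,\dots,\hat U_{j_*}).
$$
Rung $i$ goes from $A_{i-1}$ to $A_i$. Its size is $m_i=M_0$ for the first $p+1$ rungs, and $m_i=M_{j-1}+M_j$ for the rung ending at $\hat U_j$, $j\ge1$.
3. **Subdivide.** Let $S_i=\lceil36\kappa d\ell/(a\,m_i)\rceil$. Rung $i$ has one stage with potential $(1-t)A_{i-1}+tA_i$ for each
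$$
t=\frac{2^{-p}}{S_i},\ \frac{2^{-p+1}}{S_i},\ \dots,\ \frac{2^{-1}}{S_i},\ \frac1{S_i},\ \frac2{S_i},\ \frac3{S_i},\ \dots,\ 1 .
$$
4. **Freeze.** For each stage in order, append $\tau$ layers with that stage's potential.

To sample, push a draw from $\bar\pi_G$ through the layers. To evaluate the density at an arbitrary point, invert the layers and use (2).

**Theorem 3.4.** *For every $N$, every dataset in $\mathcal V^N$ and every $\varepsilon\in(0,1]$, the flow $q$ built by Algorithm 1 satisfies*
$$
\mathrm{KL}(q\|\bar\pi)\le\varepsilon
$$
*with probability at least $9/10$. It involves $O(\kappa d/\varepsilon)$ data points. In exact arithmetic, an independent draw from $q$, or an evaluation of $q$, takes*
$$
O\Big(\frac{\kappa^2d^{3/2}}{\varepsilon}\log^5\frac{2\kappa d}{\varepsilon}\Big)
$$
*single-datum evaluations. The implied constants are universal.*

## 4 Lower bounds for trained methods

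Algorithm 1 learns nothing, so one might hope that trained weights, learned refreshments or neural network layers could do much better. To test this, we allow an arbitrary method and arbitrary training.

**Definition.** An *evidence estimator with budget $(P,M,n,F)$* is a family of randomized algorithms indexed by $\lambda\in\{0,1\}^P$. Algorithm $\lambda$ may use the following.

- It has unrestricted access to the functions $u_i$ for $i\in\mathcal I_\lambda$, where the coreset $\mathcal I_\lambda$ is determined by $\lambda$ and has at most $M$ elements.
- It may adaptively make up to $n$ further single-datum evaluations and up to $F$ full-data evaluations.
- It may perform unlimited computation.

It returns $\hat Z_\lambda\ge0$, and must satisfy
$$
\mathbb E\hat Z_\lambda\le Z\qquad\text{for every }\lambda\text{ and every dataset in }\mathcal V^N.\tag{4}
$$
Its gap is $\mathrm{gap}_\lambda=\log Z-\mathbb E\log\hat Z_\lambda$.

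Condition (4) is the usual reason that an ELBO remains a lower bound when it is maximized over $\lambda$. It holds for flows, mixtures of flows, importance-weighted bounds, annealed importance sampling and sequential Monte Carlo; compare the Monte Carlo objectives of [22]. For a flow, $\hat Z$ is the ratio in (1) at a draw from $q$, and the gap is $\mathrm{KL}(q\|\bar\pi)$. If the flow itself makes no full-data evaluation, then $F=1$.

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Let $\kappa\ge3$, and let $P,M,n\ge0$ and $F\ge1$ be integers. Put*
$$
k=\lceil C\log(1+P+M+n+F)\rceil,\qquad K=\Big\lfloor\min\Big\{\frac{\kappa-1}2,\frac dk\Big\}\Big\rfloor,
$$
*and suppose that $d\ge k$. Then there are an $N$ and a distribution on $\mathcal V^N$ such that every evidence estimator with budget $(P,M,n,F)$ satisfies*
$$
\min_{\lambda\in\{0,1\}^P}\mathrm{gap}_\lambda\ \ge\ \frac{c\,d}{k^5\,(1+M/K)\,(F+n/K)}
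$$
*with probability at least $9/10$ over the dataset.*

The minimum is taken after the dataset is drawn, so training is unrestricted. The number of parameters enters only through its logarithm. The distribution does not depend on the estimator, so by Fubini's theorem the bound also covers methods built with frozen random numbers, such as Algorithm 1.

Suppose that $3\le\kappa\le d$, that $d$ is large, and that $P$ and $1/\varepsilon\ge1$ are polynomial in $d$. Any polynomial budget then has $k=O(\log d)$ and $K=\tilde\Omega(\kappa)$. Theorems 3.4 and 4.1 give the following worst-case requirements for gap $\varepsilon$.

| Resource | Budget | Necessary | Sufficient |
|---|---|---|---|
| Coreset size $M$ | $n=0,\ F=1$ | $\tilde\Omega(\kappa d/\varepsilon)$ | $O(\kappa d/\varepsilon)$ |
| Single-datum evaluations $n$ | $M=0,\ F=1$ | $\tilde\Omega(\kappa d/\varepsilon)$ | $\tilde O(\kappa^2d^{3/2}/\varepsilon)$ |
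| Full-data evaluations $F$ | $M=n=0$ | $\tilde\Omega(d/\varepsilon)$ | $\tilde O(\kappa^2d^{3/2}/\varepsilon)$ |

For the last upper bound, apply Algorithm 1 to the one-point dataset $(U)$.

The case $M=n=0$, $F=1$ includes every flow that consults the target only during training. Such a flow with polynomially many parameter bits has worst-case gap $\tilde\Omega(d)$. On this class, then, it is necessary to put the target inside the flow, as [1] does.

The idea of the proof is to hide more random signs in the posterior than the parameters can store. With few evaluations, the estimator cannot distinguish fair signs from slightly biased signs that lower the evidence. Condition (4) must also hold for the biased datasets, which forces the ELBO down on the fair ones.

## 5 Conclusion

For smooth, strongly log-concave models with a known mode, a single deterministic sparse Hamiltonian flow can reach any accuracy, without training and at a cost independent of the number of data points. In the high-dimensional regime of Section 4, its coreset size and its dependence on $\varepsilon$ are optimal up to logarithms, even among trained methods.

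Several limitations remain. The upper and lower bounds on single-datum evaluations differ by the mixing time $\kappa\sqrt d$ of MALA. A recent preprint [25] samples with $d^{o(1)}$ queries at constant accuracy and condition number 2, and we do not know whether a flow can match this. Our flow is only piecewise smooth. It differs from that of [1] by its Metropolis correction, its extra scalar, its control variates and its layer-dependent weights. We do not analyze floating-point error. Finally, the curvature assumption is global, so it does not give a value of $\kappa$ independent of $N$ for logistic regression.

## A Proofs of the propositions

We first collect some standard facts about $V,W\in\mathcal V$. Taylor's theorem and convexity give
$$
G\le V\le\kappa G,\qquad \|\nabla V\|^2\le2\kappa V,\qquad \theta^T\nabla V(\theta)\ge\max\{V(\theta),\|\theta\|^2\}.\tag{5}
$$
Integration by parts gives $\pi_V(\theta^T\nabla V)=d$ and $\pi_V(\|\theta\|^2\theta^T\nabla V)=(d+2)\pi_V(\|\theta\|^2)$. Hence
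$$
\pi_V(V)\le d,\qquad \pi_V(\|\theta\|^2)\le d,\qquad \pi_V(\|\theta\|^4)\le3d^2.\tag{6}
$$
The same argument applied to $V-sG$ shows that $\frac{d}{ds}\log\pi_V(e^{sG})\le\frac{d}{2(1-s)}$, so
$$
\pi_V(e^{sG})\le(1-s)^{-d/2}\qquad(0\le s<1).\tag{7}
$$
Finally, the Bakry–Émery log-Sobolev inequality for the 1-strongly log-concave measure $\pi_W$ [24] gives
$$
\mathrm{KL}(\pi_V\|\pi_W)\le\tfrac12\pi_V(\|\nabla V-\nabla W\|^2).\tag{8}
$$

**Proof of Proposition 3.1.** We use a replace-one argument, as in stability analyses of Gibbs distributions [21]. Let $V$ use the indices $I_1,\dots,I_M$, and let $\tilde V$ be obtained by replacing $I_1$ with an independent index $I_0$. Since $\mathbb EV=U$, exchangeability gives
$$
g:=\mathbb EJ(V,U)=\mathbb E\pi_V(U-V)=\mathbb E\pi_V(u_{I_0}-u_{I_1})=M\,\mathbb E\pi_V(\tilde V-V).
$$
The variables $Z_V$ and $Z_{\tilde V}$ have the same law, so the last expression equals $M\,\mathbb E\,\mathrm{KL}(\pi_V\|\pi_{\tilde V})$. By (8), (5) and (6),
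$$
g\le\frac1{2M}\mathbb E\pi_V(\|\nabla u_{I_0}-\nabla u_{I_1}\|^2)\le\frac{2\kappa}M\mathbb E\pi_V(u_{I_0}+u_{I_1})=\frac{2\kappa}M\big(g+2\mathbb E\pi_V(V)\big)\le\frac g2+\frac{4\kappa d}M.
$$
Since $g$ is finite, this proves the first bound. For the second, independence gives
$$
\mathbb EJ(V,V')=\mathbb E\pi_V(U-V)+\mathbb E\pi_{V'}(U-V'),
$$
and the first bound applies to each term. ∎

**Proof of Proposition 3.2.** Suppose that $\mathrm{KL}(q_i\|\bar\pi)\to0$ along a sequence of such flows. Because the Jacobian determinant is constant, $-\log q_i$ is distributed under $q_i$ as a translate of $\mathrm{Gamma}(d,1)$.

By Pinsker's inequality, $q_i\to\bar\pi$ in total variation, and so $\log q_i\to\log\bar\pi$ in $\bar\pi$-probability. The law of $-\log\bar\pi$ under $\bar\pi$ is therefore a weak limit of translates of $\mathrm{Gamma}(d,1)$, and is itself such a translate. The energy $H=U(\theta)+G(\rho)$ differs from $-\log\bar\pi$ by a constant and has essential infimum $0$. Hence $H\sim\mathrm{Gamma}(d,1)$ under $\bar\pi$.

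It follows that, for all $\beta\ge1$,
$$
\beta^{-d}=\bar\pi\big(e^{-(\beta-1)H}\big)=\beta^{-d/2}Z^{-1}\int e^{-\beta U}.
$$
Equivalently, $Z=\int e^{-\beta U(x/\sqrt\beta)}dx$. The integrand is at most $e^{-G(x)}$. Letting $\beta\to\infty$ and using dominated convergence shows that $Z$ equals its Laplace approximation, a contradiction. ∎

**Proof of Proposition 3.3.** We have $r(\theta',-\rho')=1/r(\theta,\rho)$. If $v<\min\{1,r\}$, then $v/r<\min\{1,1/r\}$. Thus $\Psi_V$ maps the acceptance region to itself and is an involution. On that region its Jacobian matrix is block triangular with absolute determinant $1/r$, and $\bar\pi_V(\Psi_Vz)=r\,\bar\pi_V(z)$. So $\Psi_V$, and hence each layer with potential $V$, is a bijection preserving $\bar\pi_V$.

Such a bijection preserves density ratios with respect to $\bar\pi_V$. Writing $q_l$ for the density after $l$ layers,
$$
\frac{q_l(z_l)}{\bar\pi_{V_l}(z_l)}=\frac{q_{l-1}(z_{l-1})}{\bar\pi_{V_l}(z_{l-1})}.
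$$
This gives (2). Regrouping the factors gives
$$
\log\frac{q(z_L)}{\bar\pi(z_L)}=\sum_{l=0}^L\log\frac{\pi_{V_l}(\theta_l)}{\pi_{V_{l+1}}(\theta_l)}.\tag{9}
$$

Now regard both $z_0\sim\bar\pi_G$ and the frozen choices as random. For any fixed state, $R_\xi$ with uniform $\xi$ produces $(\rho,v)\sim\mathcal N(0,I)\otimes\mathrm{Unif}[0,1)$. The choices in layer $l$ are independent of $z_0,\dots,z_{l-1}$. Hence $(\theta_l)$ is the lazy MALA chain and $\theta_l\sim\mu_l$. The terms of (9) grow at most quadratically and each $\mu_l$ has finite second moment, so Fubini's theorem gives (3). ∎

## B KL upper bound proof

**Proof of Theorem 3.4.** Let $D=\sum_i(S_i+p)$ be the number of stages. Denote their potentials by $V^1,\dots,V^D$, put $V^0=G$ and $V^{D+1}=U$, and write $\pi^s=\pi_{V^s}$.

**Step 1: the ladder is short.** Let $J_i=J(A_{i-1},A_i)$. If $V\le W$, then $J(V,W)\le\pi_V(W-V)$. By (5) and (6),
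$$
J(G,W_p)\le2^{-p}\kappa d/2\le d,\qquad J(W_{i+1},W_i)\le\pi_{W_{i+1}}(W_{i+1}-G)\le d.
$$
These rungs have $m_i\le5\kappa$. For the rung ending at $\hat U_j$, $j\ge1$, Proposition 3.1 gives $\mathbb EJ_i\le12\kappa d/M_{j-1}$, and $m_i=3M_{j-1}$. In all cases $\mathbb EJ_i\le36\kappa d/m_i$. Therefore
$$
\Gamma:=\sum_{i=1}^\ell\frac{J_i}{S_i}+J(\hat U_{j_*},U)
$$
satisfies $\mathbb E\Gamma\le2a$. With probability at least $19/20$ we have $\Gamma\le40a\le1$. We condition on subsamples for which this holds.

**Step 2: consecutive stages are close.** Fix a rung $i$. Put $\Delta=A_i-A_{i-1}$, let $\nu_t=\pi_{A_{i-1}+t\Delta}$, and let $\zeta(t)$ be the logarithm of its normalizing constant. Then $\zeta$ is convex, $\zeta'(t)=-\nu_t(\Delta)$, and $\zeta'(1)-\zeta'(0)=J_i$.

Add $t=0$ to the grid of the rung. For consecutive grid points $t<t'$,
$$
\mathrm{KL}(\nu_t\|\nu_{t'})=\zeta(t')-\zeta(t)-(t'-t)\zeta'(t)\le\frac{\zeta'(t')-\zeta'(t)}{S_i}.
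$$
This is the usual calculation for perfect transitions [20]. Summing over all stages, and adding the last step from $\hat U_{j_*}$ to $U$, gives
$$
\sum_{s=0}^D\mathrm{KL}(\pi^s\|\pi^{s+1})\le\Gamma.\tag{10}
$$

We also claim that $\int\nu_t^2/\nu_{t'}\le e$. If $t>0$, the grid satisfies $2t-t'\ge0$, and so
$$
\log\int\frac{\nu_t^2}{\nu_{t'}}=\zeta(2t-t')-2\zeta(t)+\zeta(t')\le(t'-t)J_i\le\frac{J_i}{S_i}\le1.
$$
If $t=0$, then $|t'\Delta|\le G/(4d)$, and (7) gives
$$
\int\frac{\nu_0^2}{\nu_{t'}}=\nu_0(e^{t'\Delta})\,\nu_0(e^{-t'\Delta})\le\Big(1-\frac1{4d}\Big)^{-d}\le\frac43.
$$

**Step 3: the chain tracks the stages.** Let $\mu^s$ be the law of the lazy MALA chain at the end of stage $s$, with $\mu^0=\pi^0$. For $s<D$, Step 2 and Markov's inequality show that the set $\{\pi^s/\pi^{s+1}\le e/\delta\}$ has $\pi^s$-probability at least $1-\delta$.

Conditioning $\pi^s$ on this set changes it by at most $\delta$ in total variation. It produces a distribution bounded by $(6/\delta)\pi^{s+1}$. By Theorem 2.1, $\tau$ steps started from $\pi^s$ therefore end within $2\delta$ of $\pi^{s+1}$. Markov kernels contract total variation, so by induction
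$$
\mathrm{TV}(\mu^s,\pi^s)\le2D\delta\qquad(0\le s\le D).
$$

For $C_0$ large we have $\eta^2\le1/\kappa$. Since $\nabla V(\theta)=\big(\int_0^1\nabla^2V(t\theta)\,dt\big)\theta$, this implies $\|\theta-\frac{\eta^2}2\nabla V(\theta)\|\le\|\theta\|$. Each step thus increases $\|\theta\|$ by at most the norm of a standard Gaussian vector. By Minkowski's inequality,
$$
\mu^s(\|\theta\|^4)\le3d^2(1+D\tau)^4.
$$
Let $f_s=V^{s+1}-V^s$, so that $|f_s|\le\kappa G$. By Cauchy–Schwarz and (6),
$$
|\mu^s(f_s)-\pi^s(f_s)|\le\big(2\,\mathrm{TV}(\mu^s,\pi^s)\big)^{1/2}\big(\mu^s(f_s^2)+\pi^s(f_s^2)\big)^{1/2}\le3\kappa d(1+D\tau)^2\sqrt{D\delta}.
$$

**Step 4: the KL bound.** In (3), the terms within a stage vanish. Also, $\log(\pi^s/\pi^{s+1})$ equals $f_s$ up to a constant. Together with (10), this gives
$$
\mathbb E\big[\mathrm{KL}(q\|\bar\pi)\mid\text{subsamples}\big]\le\Gamma+3\kappa d\,D^{3/2}(1+D\tau)^2\sqrt\delta .
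$$
Put $x=2\kappa d/\varepsilon\ge2$. The number $D$ is bounded by a fixed power of $x$ and does not depend on $C_0$. Moreover $\tau=O(\kappa\sqrt d\,C_0^3\log^3x)$ and $\sqrt\delta=x^{-C_0/2}$. A sufficiently large universal $C_0$ therefore makes the last term at most $a$.

The conditional expectation is then at most $41a$. By Markov's inequality, $\mathrm{KL}(q\|\bar\pi)\le820a=\varepsilon$ with conditional probability at least $19/20$. The overall probability is at least $(19/20)^2>9/10$.

**Step 5: cost.** The number of sampled indices is at most $2M_{j_*}\le32\kappa d/a$. A layer in rung $i$, or its inverse, needs the potential and its gradient at two points. This takes at most $2m_i$ single-datum evaluations, and also supplies the corresponding factor of (2). Since $\ell$ and $p$ are $O(\log x)$, the total is at most
$$
2\tau\sum_{i=1}^\ell m_i(S_i+p)\le2\tau\Big(\frac{36\kappa d\ell^2}a+(p+1)\sum_{i=1}^\ell m_i\Big)=O\Big(\frac{\kappa^2d^{3/2}}\varepsilon\log^5x\Big).\qquad∎
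$$

## C ELBO lower bound proof

**Proof of Theorem 4.1.** The hard instance is a product of blocks with randomly signed cells, a design we take from [13]. The parameters are removed by repeating the estimator, in the spirit of lower bounds for algorithms with advice [23].

**Step 1: a bump function.** On $\mathbb R^k$, define
$$
S(x)=\sum_{j=1}^k(1-4k|x_j|)_+^3,\qquad \psi(x)=(1-2S(x))_+^3 .
$$
The function $\psi$ takes values in $[0,1]$ and is even in each coordinate. It vanishes near the coordinate hyperplanes, and it is $C^2$. Where $S\le1/2$, we have $\|\nabla S\|^2\le144k^2S\le72k^2$ and $\|\nabla^2S\|_{\rm op}\le96k^2$. Hence
$$
\|\nabla^2\psi\|_{\rm op}\le24\cdot72k^2+6\cdot96k^2=2304k^2=:1/\beta .
$$
If $X\sim\mathcal N(0,I_k/2)$, a union bound gives $\Pr(\psi(X)=1)\ge1/2$.

**Step 2: the dataset.** Put
$$
B=K\Big\lfloor\frac d{kK}\Big\rfloor\ge\frac d{2k},\qquad m=2^k,\qquad g=\big\lceil\sqrt{1+M/K}\,\big\rceil,\qquad \gamma=\frac1{8g},\qquad N'=16g^4 .
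$$
Split the first $Bk$ coordinates of $\theta$ into blocks $\theta_1,\dots,\theta_B\in\mathbb R^k$. Split $N=KN'$ data indices into $K$ groups of size $N'$, and assign $B/K$ blocks to each group.

For each block $b$ and orthant $o\in\{\pm1\}^k$, independently generate a *column* as follows. First draw a fair sign $\sigma_{b,o}$. Then draw signs $x_{b,o}(i)$, one for each index $i$ in the group that owns $b$, uniformly subject to having average $\gamma\sigma_{b,o}$. This is possible because $N'(1\pm\gamma)/2=8g^4\pm g^3$ is an integer. Call the resulting law $\mathbb P$, and define
$$
u_i(\theta)=G(\theta)+K\sum_{b\text{ owned by the group of }i}\Big[\tfrac12\|\theta_b\|^2-\beta\,x_{b,\operatorname{sgn}\theta_b}(i)\,\psi(\theta_b)\Big].
$$
Each bracket is $C^2$, has zero value and gradient at the origin, and has Hessian between $0$ and $2I$. Since $1+2K\le\kappa$, we have $u_i\in\mathcal V$. Averaging gives
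$$
U(\theta)=G(\theta)+\sum_{b=1}^B\Big[\tfrac12\|\theta_b\|^2-\gamma\beta\,\sigma_{b,\operatorname{sgn}\theta_b}\,\psi(\theta_b)\Big].
$$

Let $\bar\sigma_b=m^{-1}\sum_o\sigma_{b,o}$. The orthant of $X$ is uniform and independent of $\psi(X)$, so
$$
Z=Z_*\prod_{b=1}^B(1+\alpha\bar\sigma_b),\qquad \alpha=\frac{\mathbb E\sinh(\gamma\beta\psi(X))}{\mathbb E\cosh(\gamma\beta\psi(X))}\in\Big[\frac{\gamma\beta}4,\ \gamma\beta\Big],\tag{11}
$$
where $Z_*$ is not random.

A full-data evaluation can be answered by reading $B$ columns, and a single-datum evaluation by reading $B/K$ columns. Beyond its coreset, one run of the estimator therefore reads at most $rB$ columns, where in this appendix $r=F+n/K$. Set
$$
\Gamma=\frac{\alpha^2B}{128r},\qquad s=\Big\lceil\frac{16(P+3)}\Gamma\Big\rceil,\qquad \delta=\frac\alpha{16r}.
$$
We will need
$$
m\ge512\,sr,\qquad \alpha\sqrt{B/m}+\alpha^2B/m\le\Gamma/80.\tag{12}
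$$
Both hold if $m\ge C'(P+1)r^2/\alpha^2$ for a large universal $C'$. We have $\alpha^{-2}=O(k^4(1+M/K))$ and $m=2^k$, so this is true when the constant $C$ in the definition of $k$ is large enough.

**Step 3: the coreset leaves many signs uncertain.** Fix $\lambda$, and index columns by $j=(b,o)$. Let $y_j$ consist of the entries of column $j$ with indices in $\mathcal I_\lambda$. The collection $y=(y_j)$ determines the coreset functions, and the columns remain independent given $y$. Put $e_j=\mathbb E[\sigma_j\mid y_j]$.

At least half of the groups contain at most $2M/K\le2g^2$ coreset indices. Call the columns of these groups *light*. For a light column, $y_j$ consists of at most $2g^2$ draws without replacement from $N'$ signs.

Replacing these by draws with replacement changes their law by at most $(2g^2)^2/(2N')=1/8$ in total variation. The KL divergence between signs with means $\gamma$ and $-\gamma$ is at most $3\gamma^2$. By Pinsker's inequality, every light column satisfies
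$$
\mathbb Ee_j^2\le\mathbb E|e_j|=\mathrm{TV}\big(y_j\mid\sigma_j=1,\ \ y_j\mid\sigma_j=-1\big)\le\frac28+\sqrt{3g^2\gamma^2}\le\frac12 .
$$

**Step 4: a tilt that lowers the evidence.** Define a law $\mathbb Q$ by
$$
\frac{d\mathbb Q}{d\mathbb P}=\prod_j\big(1-\delta(\sigma_j-e_j)\big).
$$
Each factor is positive, depends on one column, and has conditional mean one given $y$. Thus $\mathbb Q$ is a law on the same datasets, the columns are independent under it, and the law of $y$ is unchanged.

Moreover, $\mathbb E_{\mathbb Q}\sigma_j=-\delta(1-\mathbb Ee_j^2)$. This is never positive, and it is at most $-\delta/2$ for light columns. Hence $\mathbb E_{\mathbb Q}\sum_b\bar\sigma_b\le-\delta B/4$.

Run algorithm $\lambda$ independently $s$ times on the same dataset, and let $Y$ be the product of the $s$ ratios $\hat Z_\lambda/Z_*$. By (4), (11) and Hoeffding's lemma,
$$
\mathbb E_{\mathbb Q}Y\le\mathbb E_{\mathbb Q}\exp\Big(s\alpha\sum_b\bar\sigma_b\Big)\le\exp\Big(-\frac{s\alpha\delta B}4+\frac{s^2\alpha^2B}{2m}\Big).\tag{13}
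$$

**Step 5: the tilt is hard to detect.** The *transcript* consists of $y$, the internal randomness of the $s$ runs, and the columns they read. It determines $Y$. The factors of unread columns integrate to one, so the likelihood ratio of $\mathbb P$ to $\mathbb Q$ on the transcript is
$$
\mathcal L=\prod_{j\text{ read}}\big(1-\delta(\sigma_j-e_j)\big)^{-1}.
$$
For $|t|\le1/2$ we have $(1-t)^{-1}\le1+t+2t^2$. Under $\mathbb P$, each newly read column therefore contributes a factor whose conditional mean, given the past, is at most $1+2\delta^2$. At most $srB$ columns are read, so $\mathbb E_{\mathbb P}\mathcal L\le\exp(2\delta^2srB)$.

By Cauchy–Schwarz, (13), the choice of $\delta$, and (12),
$$
\mathbb E_{\mathbb P}\sqrt Y\le\big(\mathbb E_{\mathbb Q}Y\big)^{1/2}\big(\mathbb E_{\mathbb P}\mathcal L\big)^{1/2}\le\exp\Big\{\frac s2\Big(-\Gamma+\frac{s\alpha^2B}{2m}\Big)\Big\}\le e^{-7s\Gamma/16}.\tag{14}
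$$

**Step 6: all parameters at once.** Let $L_\lambda=\mathbb E[\log(\hat Z_\lambda/Z_*)\mid\text{dataset}]\in[-\infty,\infty)$. Jensen's inequality gives $e^{sL_\lambda/2}\le\mathbb E[\sqrt Y\mid\text{dataset}]$. By (14), Markov's inequality and a union bound,
$$
\mathbb P\Big(\max_\lambda L_\lambda\ge-\frac{3\Gamma}4\Big)\le2^Pe^{-s\Gamma/16}\le e^{-3}<\frac1{20}.
$$

On the other hand, $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. So (11) and (12) give
$$
\mathbb E_{\mathbb P}|\log(Z/Z_*)|\le\alpha\sqrt{B/m}+\alpha^2B/m\le\Gamma/80 .
$$
Hence $\log(Z/Z_*)\ge-\Gamma/4$ with probability at least $19/20$.

With probability at least $9/10$, both bounds hold. Then, for every $\lambda$,
$$
\mathrm{gap}_\lambda=\log(Z/Z_*)-L_\lambda\ge\frac\Gamma2=\frac{\alpha^2B}{256\,r}\ge\frac{c\,d}{k^5(1+M/K)(F+n/K)} .\qquad∎
$$
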